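# Replica Placement in Homogeneous Tree Networks with QoS, Bandwidth and the Closest Policy: a Near-Linear Algorithm and a Matching Algebraic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a smallest set of replicas in a tree network under the *Closest* policy, with server capacity, QoS and bandwidth constraints. For homogeneous servers and QoS counted in hops, Rehn-Sonigo gave an algorithm running in time $O(LN\log N)$, where $N$ is the size of the tree and $L$ the largest range. We give a deterministic algorithm running in time $O(N+K\log L)$, where $K\le N$ is the optimal number of replicas. This bound is optimal in the algebraic computation tree model. The algorithm also handles arbitrary link latencies, and heterogeneous servers provided that each is at least as fast as its parent or as the link to its parent.

**Keywords:** replica placement, tree networks, *Closest* policy, quality of service, bandwidth, lower bounds.

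## 1 Introduction

Clients at the leaves of a fixed tree send requests to a database at known rates. Copies of the database, called replicas, may be installed on internal nodes. Under the *Closest* policy, a request travels towards the root and is processed by the first replica it meets. A replica has a limited capacity, a link has a limited bandwidth, and each client limits the distance to its server, which is its quality of service (QoS). The Replica Placement problem asks for as few replicas as possible under these constraints.

When only a uniform capacity is imposed, the problem is a form of tree partitioning, which Kundu and Misra [9] solved in linear time. Cidon, Kutten and Soffer [5] gave a dynamic program for storage and communication costs, and Tang and Xu [12] studied explicit QoS requirements.

Liu, Lin and Wu [10] combined a uniform capacity with ranges counted in hops. Rehn-Sonigo [11] separated clients from servers and added bandwidth limits. The resulting algorithm, ORP, takes time $O(LN\log N)$ on a tree with $N$ vertices and largest range $L$. This is the best published bound that we know of. ORP tabulates the contribution of each subtree to each of its $L$ nearest ancestors. Replacing its sorting steps by selection removes the logarithm, but the table still has order $LN$ entries, which can be quadratic in $N$.

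Other work has changed the model. Benoit, Rehn and Robert [3] compared several access policies, and showed NP-completeness for heterogeneous servers whose cost equals their capacity. Benoit, Larchevêque and Renaud-Goud [2] studied distance constraints when clients need not use the closest replica.

Our first contribution is an algorithm, **Fast Replica Placement** (FRP), that solves the problem of [11] in time $O(N+K\log L)$, where $K$ is the optimal number of replicas. The worst case thus falls from $O(N^2\log N)$ to $O(N\log N)$, and the time is linear whenever $K=O(N/\log L)$. The bound holds for arbitrary link latencies, with $L$ the largest number of ancestors within range of a client. It also holds for heterogeneous capacities that satisfy condition (1) below.

FRP keeps the two phases and the contribution functions of [10, 11], but does not tabulate these functions. Its main ingredient is a procedure that combines the functions of any number of children in time proportional to that number plus the amount by which their representations shrink. This procedure builds on two known ideas. One is the amortized merging of binary tries (see Karczmarz [8]). The other is the elimination of unchanging elements during a divide and conquer, used by Eppstein [7] for offline minimum spanning trees.

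Our second contribution is a matching $\Omega(N+K\log L)$ lower bound for algebraic computation trees with real request rates. It holds already for homogeneous servers, hop counts and unlimited bandwidth. We also show that a near-linear algorithm for arbitrary capacities would compute $(\max,+)$-convolutions in time about $n^{3/2}$.

Section 2 fixes the model. Section 3 describes FRP, illustrates both phases, and then proves its complexity and optimality. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Notations

The tree $T$ has $N$ vertices and root $r$. Its leaves are the *clients*, and its other vertices, including $r$, are the *nodes*. We write $T_v$ for the subtree rooted at $v$ and $d(v)$ for the depth of $v$, with $d(r)=1$.

The link from a vertex $u$ to its parent has a bandwidth $\mathrm{BW}(u)\in[0,\infty]$ and a nonnegative latency. We put $\mathrm{BW}(r)=\infty$. Let $\delta(u)$ be the total latency between $r$ and $u$. A node $v$ has a finite capacity $W_v\ge0$. A client $c$ has a request rate $w(c)>0$ and a finite range $q(c)$. An ancestor $v$ of $c$ is *within range* if
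$$\delta(v)\ge\theta(c):=\delta(c)-q(c).$$
Unit latencies give ranges counted in hops.

A set $R$ of nodes, said to be *equipped*, is a *solution* if:

- every client has an ancestor in $R$, and the closest one, its *server*, is within range;
- the clients served by $v\in R$ have total rate at most $W_v$;
- the clients whose requests cross a link have total rate at most its bandwidth.

Let $K$ be the smallest size of a solution. Let $L$ be the largest number of ancestors within range of one client, or $2$ if this number is smaller.

The platform is *regular* if
$$W_u\ \ge\ \min\{\mathrm{BW}(u),\,W_{\mathrm{parent}(u)}\}\qquad\text{for every node }u\ne r. \tag{1}$$
Homogeneous platforms, where all $W_v$ equal some $W$, are regular whatever the bandwidths.

Arithmetic operations and comparisons take unit time. Logarithms are in base 2.

## 3 Fast Replica Placement Algorithm (FRP)

In this section the platform is regular. For a node $v$, let $w_v$ be the total rate of its client children. Let $\theta_v$ be the largest $\theta(c)$ among them, or $-\infty$ if there are none.

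FRP first checks that $w(c)\le\mathrm{BW}(c)$ for all clients, and that $\theta_v\le\delta(v)$ and $w_v\le W_v$ for all nodes. If so, equipping every node gives a solution. The first two conditions are clearly necessary. So is the third: the client children of $v$ share one server $s$, so $w_v$ is at most $W_s$ and at most every bandwidth between $v$ and $s$, and applying (1) from $s$ down to $v$ gives $w_v\le W_v$. We assume from now on that the check succeeds.

### 3.1 Terminology

For a node $v$ and an integer $x$ with $1\le x\le d(v)$, let $\delta_v(x)$ be the value of $\delta$ at depth $x$ on the path from $r$ to $v$. Put $\delta_v(x)=-\infty$ for $x\le0$, and $\delta_v(x)=\delta(v)$ for $x>d(v)$. This function is nondecreasing. If $u$ lies below $v$, then $\delta_u(x)=\delta_v(x)$ for $x\le d(v)$.

Both phases are depth-first traversals that keep the current path in an array, so $\delta_v(x)$ is available in constant time at $v$. A preliminary traversal finds $L$ in time $O(N)$. It starts with $L=2$ and, at each node $v$, increments $L$ while $v$ has a client child $c$ with $\theta(c)\le\delta_v(d(v)-L)$. Only the client child with smallest $\theta(c)$ needs testing.

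A *partial solution at $v$* is a set $S$ of nodes of $T_v\setminus\{v\}$ such that $S\cup\{v\}$ is a solution for $T_v$. The clients served by $v$ are called *pending*, and their total rate is the *load* of $S$. For $x\le d(v)$, we say that $S$ *reaches* $x$ if $\theta(c)\le\delta_v(x)$ for every pending client $c$. Every partial solution reaches $d(v)$.

Let $m(v)$ be the smallest size of a partial solution at $v$. For each integer $x\le d(v)$, the *contribution* $C_v(x)$ is the smallest load of a partial solution that has size $m(v)$, reaches $x$, and has load at most $\mathrm{BW}(v)$. It is $\infty$ if there is no such partial solution.

By the definition of $L$, a partial solution reaches a point $x\le d(v)-L$ if and only if it has no pending client. Hence
$$C_v\text{ is constant on }\{x: x\le d(v)-L\}. \tag{2}$$

Let $\sigma_p$ denote the sum of the $p$ smallest entries of a list. If $u_1,\dots,u_n$ are the children of $v$ that are nodes, put
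$$\Phi_v(k,x)=w_v+\sigma_{n-k}\bigl(C_{u_1}(x),\dots,C_{u_n}(x)\bigr).$$
Let $k_v$ be the least $k\in\{0,\dots,n\}$ with $\Phi_v(k,d(v))\le W_v$. It exists because $w_v\le W_v$. Finally, let $\kappa_v=\min\{W_v,\mathrm{BW}(v)\}$. Theorem 1 in Section 3.8 proves, directly from these definitions, that
$$m(v)=k_v+\sum_{j}m(u_j),\qquad 
C_v(x)=\begin{cases}\Phi_v(k_v,x)&\text{if }\delta_v(x)\ge\theta_v\text{ and }\Phi_v(k_v,x)\le\kappa_v,\\ \infty&\text{otherwise.}\end{cases} \tag{3}$$

### 3.2 Representation of the contribution functions

Let $H=2^h$ be the least power of two with $H\ge L$. The *blocks* are the integer intervals $[iH,(i+1)H)$ for $i\in\mathbb Z$. The *dyadic intervals* are the blocks and the intervals obtained from them by repeated halving.

A *trie* $f$ on a dyadic interval $I$ represents a function from $I$ to $[0,\infty]$, also written $f$. It has one of two forms.

- A *leaf* holds a value and represents that constant.
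- A *fork*, allowed when $|I|\ge2$, holds pointers to tries on the two halves of $I$ and a *tag* $(a,b)\in[0,\infty]^2$. Its value at $x$ is $\min\{y+a,b\}$, where $y$ is the value at $x$ of the appropriate half. It also stores its own value at the first point of $I$.

The *size* $|f|$ is the number of forks. Tries are never modified: an operation creates new roots and shares the rest. The following operations take constant time.

- $\mathrm{Tag}(f,a,b)$ returns a trie of the same size for $\min\{f+a,b\}$. On a fork, the tag $(a_0,b_0)$ becomes $(a_0+a,\min\{b_0+a,b\})$.
- $\mathrm{Join}$ puts two tries on the halves of $I$ under a new fork with tag $(0,\infty)$.
- $\mathrm{Split}(f)$ returns tries for the restrictions of $f$ to the two halves. For a leaf, these are two copies. For a fork, they are its children with its tag applied, and their total size is $|f|-1$.

**Lemma 1.** *Let $f$ be a trie on a block.*

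1. *Its values at $\ell$ consecutive points, requested one at a time in decreasing order, can be read in total time $O(\ell+h)$.*
2. *Suppose that $f$ is nonincreasing. Given the current node $v$ and numbers $\alpha,b$, an operation $\mathrm{Cut}$ computes in time $O(h)$ a trie of size at most $|f|+h$ whose value is $f(x)$ if $\delta_v(x)\ge\alpha$ and $f(x)\le b$, and is $\infty$ otherwise.*

*Proof.* (1) Keep on a stack the tries of the dyadic intervals containing the current point, together with their halves. Each dyadic interval meeting the $\ell$ points is split at most once. There are at most $\sum_{i=0}^h(\ell/2^i+2)$ such intervals.

(2) The points to be set to $\infty$ form a prefix of the block. On a single point, test it. On a longer interval, apply Split and test the first point of the right half. If it belongs to the prefix, replace the left half by the leaf $\infty$ and recurse on the right half. Otherwise keep the right half and recurse on the left half. Then apply Join. Each level takes constant time, and at most $h$ forks are added. ∎

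The next lemma is the key step. Its bound has no logarithmic factor, however many tries are merged.

**Lemma 2.** *Given tries $f_1,\dots,f_n$ on the same interval and $0\le p\le n$, an operation $\mathrm{Merge}$ computes a trie $f$ for $x\mapsto\sigma_p(f_1(x),\dots,f_n(x))$. The quantity $\Delta=\sum_j|f_j|-|f|$ is nonnegative, and the time is $O(n+1+\Delta)$.*

*Proof.* Suppose that $\varphi$ of the inputs are forks, and that the other $e=n-\varphi$ are leaves with values $y_1\le\dots\le y_e$. Put
$$i=\max\{0,p-\varphi\},\qquad j=\min\{p,e\},\qquad p'=p-i=\min\{p,\varphi\}.$$
At any point, the $p$ smallest values can be chosen so that the leaves among them are $y_1,\dots,y_k$ for some $k$. Necessarily $i\le k\le j$. Thus $y_1,\dots,y_i$ are always used, and the leaves after $y_j$ never are.

Let $s=y_1+\dots+y_i$, and *retain* the forks and the leaves $y_{i+1},\dots,y_j$. The required function is $s$ plus the sum of the $p'$ smallest retained values. At most $2\varphi$ tries are retained, since $j-i\le p'\le\varphi$. Linear-time selection [4] finds them and $s$ in time $O(n+1)$, without sorting. There are three cases.

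- If $p'=0$, return the leaf $s$.
- If $p'=\varphi=1$, let $g$ be the fork, and let $y$ be the retained leaf value, or $\infty$ if there is none. Return $\mathrm{Tag}(g,s,s+y)$.
- Otherwise $\varphi\ge2$, and we call this a *splitting call*. Split all retained tries, call Merge with parameter $p'$ on each half, Join the results, and apply the tag $(s,\infty)$.

Each of the two subcalls of a splitting call has at most $2\varphi$ inputs. The total time is therefore $O(n+1+\sum\varphi)$, where the sum runs over all splitting calls.

In the first two cases, the output is no larger than the inputs together. A splitting call removes $\varphi$ forks before recursing and adds one afterwards. By induction, $\Delta\ge\sum(\varphi-1)\ge\frac12\sum\varphi$. ∎

The *window* of a node $v$ consists of the block containing $d(v)$ and the preceding block. Its first point is at most $d(v)-L$. A *diagram at $v$* is a pair of tries on these blocks that represents a nonincreasing function on the window. We extend this function to all smaller integers by its value at the first point. The size of a diagram is the total size of its two tries.

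If $z$ lies below $v$, each block of the window of $v$ either belongs to the window of $z$ or lies to its left. So a diagram at $z$ can be *moved* to $v$ in constant time, using a leaf for each new block. This does not increase its size, and it preserves all values up to the end of the window of $v$.

### 3.3 Phase 1: Bottom up computation of the records

For each node $v$ we compute $k_v$, $m(v)$ and a *record* $(D,a,b,\alpha)$. Here $a$ and $b$ are finite, and $D$ is the zero function or a pointer to a diagram at a node of $T_v$. The invariant is that, for all $x\le d(v)$,
$$C_v(x)=\begin{cases}D(x)+a&\text{if }\delta_v(x)\ge\alpha\text{ and }D(x)+a\le b,\\ \infty&\text{otherwise.}\end{cases} \tag{4}$$

A node $u$ is *bare* if $m(u)=0$. Its record will then have $D=0$. We write $\alpha_u$ for its last entry, and put $y_u=a$ if $a\le b$ and $y_u=\infty$ otherwise. Thus $C_u(x)$ is $y_u$ when $\delta_u(x)\ge\alpha_u$, and is $\infty$ otherwise.

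In the rest of Section 3, the *children* of $v$ are its $n$ children that are nodes. To process $v$, we first read their values $C_u(d(v))$ from their records. We then find $k_v$ in time $O(n+1)$ by repeated halving, as in [9]. Split the values at their median. If the lower half fits in the remaining capacity, accept it and continue with the upper half. Otherwise continue with the lower half. The value $m(v)$ follows from (3).

Call $v$ a *junction* if $k_v\ge1$ or if at least two of its children are not bare.

**Case 1: $v$ is not a junction.** Since $k_v=0$, every bare child has finite $y_u$. Let $s$ be $w_v$ plus the sum of these $y_u$. Let $\alpha'$ be the maximum of $\theta_v$ and the corresponding $\alpha_u$.

If all children are bare, the record of $v$ is $(0,s,\kappa_v,\alpha')$. Otherwise exactly one child is not bare. If its record is $(D,a,b,\alpha)$, the record of $v$ is
$$\bigl(D,\ a+s,\ \min\{b+s,\kappa_v\},\ \max\{\alpha,\alpha'\}\bigr).$$
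In both situations (4) follows from (3), because $\Phi_v(0,x)=w_v+\sum_uC_u(x)$.

**Case 2: $v$ is a junction.** Let $\beta$ be the $(k_v+1)$-th largest of the numbers $\alpha_u$ over bare children, counted with multiplicity and found by selection. Put $\beta=-\infty$ if there are at most $k_v$ bare children. For each child $u$, build a diagram $g_u$ at $v$.

- If $u$ is bare and $\alpha_u\le\beta$, let $g_u$ be the constant $y_u$.
- Otherwise take the record $(D,a,b,\alpha)$ of $u$. Move $D$ to $v$, add $a$ with Tag, and apply Cut with $\alpha,b$ on both blocks.

In the second situation, Cut sets a prefix of the window to $\infty$, so $g_u$ is nonincreasing. By (4), it agrees with $C_u$ at the points $x\le d(v)$ of the window. By (2), it also agrees with $C_u$ to the left of the window.

Apply Merge to the $g_u$ on each block, with $p=n-k_v$. The result is nonincreasing, so it is a diagram $D_v$ at $v$. The record of $v$ is
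$$\bigl(D_v,\ w_v,\ \kappa_v,\ \max\{\theta_v,\beta\}\bigr).$$

To verify (4), let $x\le d(v)$. If $\delta_v(x)\ge\beta$, then $g_u(x)=C_u(x)$ for every child. Hence $D_v(x)+w_v=\Phi_v(k_v,x)$, and (4) is (3). If $\delta_v(x)<\beta$, at least $k_v+1$ children have $C_u(x)=\infty$. Then $\Phi_v(k_v,x)=\infty$, and both sides of (4) are infinite.

### 3.4 Example of Phase 1

Take $W=10$ and unit latencies. The root has a client of rate 1 and range 1, and a child $z$ with $\mathrm{BW}(z)=9$. All other bandwidths are infinite. The node $z$ has children $u_1,u_2,u_3$, each with one client. These clients have rates $3,4,5$ and ranges $2,3,3$. Thus $L=3$ and $H=4$.

The nodes $u_j$ are bare, with $\alpha$-values $1,0,0$. Since $3+4+5>10\ge3+4$, we get $k_z=1$ and $\beta=0$. Only $u_1$ needs a Cut. On the block $\{0,1,2,3\}$, Merge receives $(\infty,\infty,3,3)$ and the constants 4 and 5, and returns $D_z=(9,9,7,7)$.

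The record of $z$ is $(D_z,0,9,0)$, so $C_z(1)=9$. At the root, $1+9\le10$ gives $k_r=0$. Its record $(D_z,1,10,0)$ is obtained without building a new diagram.

### 3.5 Phase 2: Top down replica placement

If $C_r(0)<\infty$, we call $\mathrm{Place}(r,0)$. Otherwise we equip $r$ and call $\mathrm{Place}(r,1)$. The second argument is the depth of the closest replica at or above the node, or 0 if there is none.

> **Place**$(v,x)$
>
> 1. If $k_v=0$, let $E=\emptyset$. Otherwise read $C_u(x)$ for every child $u$, and select a set $E$ of $k_v$ children with largest values.
> 2. For each $u\in E$, equip $u$ and call Place$(u,d(u))$.
> 3. For each other child $u$, call Place$(u,x)$.

All records are still valid at this point, since tries are never modified.

### 3.6 Example of Phase 2

In the example, $C_r(0)=\infty$, so $r$ is equipped. The call Place$(z,1)$ reads $\infty,4,5$ and equips $u_1$. The solution is $\{r,u_1\}$.

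With $\mathrm{BW}(z)=8$ instead, we would have $C_z(1)=\infty$ and $k_r=1$. The call Place$(z,2)$ would read $3,4,5$, and the solution would be $\{r,z,u_3\}$.

### 3.7 Complexity

By (3), $\sum_vk_v=m(r)$. If $R$ is a solution, then $R\setminus\{r\}$ is a partial solution at $r$, so $m(r)\le K$.

The nodes that are not bare, if any, form a subtree containing $r$. Every leaf $v$ of this subtree has $k_v\ge1$. At most $K$ nodes have $k_v\ge1$, so fewer than $K$ nodes have two or more children in this subtree. Hence there are at most $2K$ junctions.

The *chain* of a junction $z$ consists of $z$ and its ancestors strictly below the next junction, or of $z$ and all its ancestors if there is no such junction. These are exactly the nodes whose records point to $D_z$. The chains partition the nodes that are not bare. A non-bare child of a junction is the top of a chain, so there are at most $2K$ such children in total.

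Apart from the four items below, a node with $n$ children costs $O(n+1)$.

**Readings in Phase 1.** Along the chain of $z$, the diagram $D_z$ is read at $d(z)-1,d(z)-2,\dots$ in this order. We keep one stack per diagram. By Lemma 1, a chain of length $\ell$ costs $O(\ell+h)$. The total is $O(N+Kh)$.

**Cuts.** At a junction $v$, at most $k_v$ bare children have $\alpha_u>\beta$. Together with the non-bare children, at most $3K$ children in the whole tree need Cuts. There are thus at most $6K$ Cuts, costing $O(Kh)$.

**Merges.** Each $D_z$ is used to build at most one $g_u$. So the inputs of all Merges in Case 2 have total size at most $\sum_z|D_z|+6Kh$. Their outputs have total size $\sum_z|D_z|$. The quantities $\Delta$ of Lemma 2 therefore sum to at most $6Kh$, and the Merges cost $O(N+Kh)$.

**Readings in Phase 2.** Besides $C_r(0)$, values are read only at junctions. Each costs $O(1)$ for a bare child and $O(h)$ for another child. The total is $O(N+Kh)$.

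FRP thus uses $O(N+K\log L)$ time and space. It does not need to know $K$.

### 3.8 Optimality

We now prove (3). The exchange argument is that of [10, 11]. We give it in full because our platforms are more general, and because the bandwidth test, written in [11] for leaves, must apply to the total load on every link.

**Theorem 1.** *On a regular platform that has a solution, (3) holds for every node $v$ and every $x\le d(v)$.*

*Proof.* Put $\mu=\sum_jm(u_j)$. We establish two facts.

**(A)** *If $\delta_v(x)\ge\theta_v$ and $\Phi_v(k_v,x)\le W_v$, there is a partial solution at $v$ that has size $\mu+k_v$, has load $\Phi_v(k_v,x)$, and reaches $x$.*

Let $E$ consist of $k_v$ children with largest $C_u(x)$. Equip each $u\in E$, and use below it any partial solution of size $m(u)$. Every other child has finite $C_u(x)$, and below it we use a partial solution attaining this value.

All constraints inside the subtrees of the children hold. The link above $u$ carries either nothing or $C_u(x)\le\mathrm{BW}(u)$. The load at $v$ is $\Phi_v(k_v,x)\le W_v$. Every pending client has $\theta(c)\le\delta_v(x)\le\delta(v)$. This proves (A).

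**(B)** *If a partial solution $S$ at $v$ reaches $x$, there is $k\in\{0,\dots,n\}$ such that $|S|\ge\mu+k$ and the load of $S$ is at least $\Phi_v(k,x)$.*

For a child $u$, let $S_u$ be the part of $S$ strictly below $u$. We claim that $S_u$ is a partial solution at $u$. This is clear if $u\in S$. Otherwise, the requests arriving at $u$ cross the link above $u$ and are served by $v$. Their total rate is at most $\min\{\mathrm{BW}(u),W_v\}$, hence at most $W_u$ by (1). Serving them at $u$ increases no distance and changes no traffic inside $T_u$. The claim follows, and so $|S_u|\ge m(u)$.

Let $k$ count the children with $|S\cap T_u|>m(u)$. Then $|S|\ge\mu+k$. For each of the other $n-k$ children, $u\notin S$ and $|S_u|=m(u)$. Moreover, $S_u$ reaches $x$ and has load at most $\mathrm{BW}(u)$. Its load is therefore at least $C_u(x)$. Adding these loads and $w_v$ proves (B).

Take $x=d(v)$. In (B) the load is at most $W_v$, so $k\ge k_v$. Together with (A), this gives $m(v)=\mu+k_v$.

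Now let $x\le d(v)$ be arbitrary. Suppose that $C_v(x)$ is finite and attained by $S$. In (B) we have $k\le k_v$, because $|S|=\mu+k_v$. Hence
$$\Phi_v(k_v,x)\le\Phi_v(k,x)\le C_v(x)\le\kappa_v.$$
Also $\delta_v(x)\ge\theta_v$, since the clients attached to $v$ are pending. Conversely, if $\delta_v(x)\ge\theta_v$ and $\Phi_v(k_v,x)\le\kappa_v$, then (A) gives $C_v(x)\le\Phi_v(k_v,x)$. ∎

**Theorem 2.** *On every regular platform, and in particular on every homogeneous one, FRP solves Replica Placement with QoS and bandwidth constraints under the Closest policy. If no solution exists, it reports this in time $O(N)$. Otherwise it returns a smallest solution in time $O(N+K\log L)$.*

*Proof.* Only the optimality of the output remains to be shown. Call $(v,x)$ *valid* if it satisfies the hypothesis of (A). The pair $(v,d(v))$ is always valid. By (3), so is every pair with $C_v(x)<\infty$, and then $C_v(x)=\Phi_v(k_v,x)$.

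A call to Place on a valid pair thus makes only calls on valid pairs. By induction on the height of $v$, it carries out the construction in (A). It produces a partial solution that has size $m(v)$, has load $\Phi_v(k_v,x)$, and reaches $x$.

Every solution $R$ has $|R\setminus\{r\}|\ge m(r)$. If $C_r(0)<\infty$, the output reaches 0 and so has no pending client. It is then a solution of size $m(r)$, which is optimal.

If $C_r(0)=\infty$, the output is a solution of size $m(r)+1$. A solution of size $m(r)$ would avoid $r$ and have no pending client, which would give $C_r(0)=0$. So the output is again optimal. ∎

## 4 Lower Bounds

### 4.1 Homogeneous platforms

An algebraic computation tree acts on real inputs by arithmetic operations and sign tests. We use the following theorem of Ben-Or [1]: if a tree of height $t$ decides membership in a subset of $\mathbb R^k$ with $P$ connected components, then $\log P=O(t+k)$. On a fixed platform, FRP only adds and compares request rates and constants, so it belongs to this model.

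We encode in a platform the inequalities of the permutohedron, slightly relaxed. The principle that polyhedra with many faces are hard to recognize goes back to Yao and Rivest [13].

Fix $n\ge1$ and put
$$M=n^2+1,\qquad W=(n+1)M-1,\qquad \varepsilon=\frac1{4n},\qquad \tau_i=\frac{i(i+1)}2-\varepsilon.$$
A *gadget* contains a path $z_0,\dots,z_n$, where $z_i$ is the parent of $z_{i-1}$. The node $z_0$ has children $u_1,\dots,u_n,v_1,\dots,v_n$. For $i\ge1$, the node $z_i$ has a further child $s_i$. Each of the nodes $u_j,v_j,s_i$ has one client, as follows, where $y\in[0,n]^n$.

| Parent of the client | Rate | Range in hops |
|---|---|---|
| $u_j$ | $M$ | $j+1$ |
| $v_j$ | $M+y_j$ | $n+2$ |
| $s_i$ | $M-1-\tau_i$ | $2$ |

All capacities are $W$ and all bandwidths are infinite. The gadget has $7n+1$ vertices, and all its rates lie in $(0,W]$. None of its clients can be served above $z_n$. The client of $u_j$ has $z_i$ within range exactly when $j>i$.

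**Lemma 3.** *The gadget has a solution with $2n+1$ replicas. It has one with at most $2n$ replicas if and only if $\sigma_i(y)\le\tau_i$ for some $i\in\{1,\dots,n\}$.*

*Proof.* Equipping $z_0$, all $v_j$ and all $s_i$ gives a solution of size $2n+1$.

Suppose that $\sigma_i(y)\le\tau_i$. Equip $z_i$, all $s_j$ with $j\ne i$, the nodes $u_1,\dots,u_i$, and the $n-i$ nodes $v_j$ with largest $y_j$. This uses $2n$ replicas and respects all ranges. The load of $z_i$ is
$$nM+\sigma_i(y)+M-1-\tau_i=W+\sigma_i(y)-\tau_i\le W.$$

Conversely, consider a solution with at most $2n$ replicas. Each pair $\{s_i,z_i\}$ contains a replica. The clients below $z_0$ whose parents are not equipped share one server. There are at most $n$ of them, since $W<(n+1)M$. So at least $n$ children of $z_0$ are equipped.

This accounts for all replicas. Thus each pair contains exactly one, $z_0$ is not equipped, and exactly $n$ clients below $z_0$ are served by some $z_i$ with $i\ge1$. This node also serves the client of $s_i$. At most $n-i$ of the $n$ clients belong to nodes $u_j$, so at least $i$ belong to nodes $v_j$. The load of $z_i$ is therefore at least $W+\sigma_i(y)-\tau_i$, which forces $\sigma_i(y)\le\tau_i$. ∎

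**Lemma 4.** *The following set has at least $n!$ connected components:*
$$Y=\Bigl\{y\in[0,n]^n:\ \sum_jy_j=\sum_jj,\quad \sum_jy_j^2\ge\sum_jj^2,\quad \sigma_i(y)>\tau_i\ \ (1\le i\le n)\Bigr\}.$$

*Proof.* The set contains every permutation of $(1,\dots,n)$. It suffices to show that each point of $Y$ has distinct coordinates, for then their order is constant on each component.

Let $y\in Y$, and assume by symmetry that $y_1\le\dots\le y_n$. Put $e_i=\sum_{j\le i}(y_j-j)$. Then $e_0=e_n=0$ and $e_i>-\varepsilon$. For $1\le i<n$, put $\gamma_i=y_{i+1}-y_i+1$. Then $\gamma_i\ge1$ and $\sum_i\gamma_i\le2n$. Summation by parts gives
$$0\le\sum_{j=1}^n(y_j-j)(y_j+j)=-\sum_{i=1}^{n-1}e_i\gamma_i.$$
Hence $\sum_{i=1}^{n-1}(e_i+\varepsilon)\gamma_i\le2n\varepsilon=\frac12$. All terms are positive, so $0<e_i+\varepsilon\le\frac12$. This also holds for $i=0$ and $i=n$. Therefore $|y_j-j|=|e_j-e_{j-1}|<\frac12$ for all $j$, and the coordinates are distinct. ∎

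In the next statement, $K$ and $L$ are prescribed upper bounds on the optimum and on the ranges.

**Theorem 3.** *Let $N,K,L$ be integers with $4\le K\le N/8$ and $3\le L\le N$. There are an integer $K'$ and a homogeneous platform with $N$ vertices, ranges of at most $L$ hops and infinite bandwidths, with the following property. Every algebraic computation tree that decides, from the positive real request rates, whether $K'$ replicas suffice takes $\Omega(N+K\log L)$ steps on some input whose optimum is at most $K$.*

*Proof.* Put
$$n=\min\{L-2,\lfloor K/2\rfloor-1\},\qquad G=\Bigl\lfloor\frac{K-1}{2n+1}\Bigr\rfloor,\qquad K'=G(2n+1).$$
Then $n\ge\min\{K,L\}/5$, $G\ge1$, and $K/8\le(K-1)/6\le Gn\le K$.

Attach $G$ gadgets to a root by their nodes $z_n$. This uses $1+G(7n+1)\le4K\le N/2$ vertices. Complete the tree to $N$ vertices with *filler* clients of range 1 attached to the root.

For $y\in[0,n]^{Gn}$, let $I(y)$ be the input in which each gadget uses its own $n$ coordinates of $y$, and each filler has rate $1/N$. The root must be equipped and cannot serve any gadget. By Lemma 3, the optimum of $I(y)$ is at most $K'+1\le K$. It exceeds $K'$ exactly when $\sigma_i>\tau_i$ for all $i$ in every gadget.

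Let $t$ be the largest number of steps that a correct computation tree takes on the inputs $I(y)$.

On $I(0)$ the answer is yes. The computation must use the rate of every filler. Otherwise we could raise that rate above $W$, making the instance infeasible without changing the answer. A step uses at most two inputs, so $t\ge N/4$.

Next, membership in $Y^G$ can be decided in $t+O(N)$ steps. For each gadget, check the bounds on the coordinates, their sum and their sum of squares. If all checks succeed, run the given tree on $I(y)$ and accept when it answers no. By Lemma 4, $Y^G$ has at least $(n!)^G$ components. Ben-Or's theorem gives
$$G\log n!=O(t+N)=O(t).$$
Since $\log n!\ge n\log n-2n$, we obtain $K\log\min\{K,L\}=O(t)$. Finally, $K\log L\le K\log\min\{K,L\}+L$, and $L\le N=O(t)$. ∎

### 4.2 Arbitrary capacities

The $(\max,+)$-convolution of two integer sequences $a,b$ indexed by $0,\dots,n-1$ has entries $\max_{i+j=k}(a_i+b_j)$ for $k<n$. Its decision version asks, given a third sequence $c$, whether $a_i+b_j\le c_{i+j}$ whenever $i+j<n$. Cygan et al. [6, Theorem 7] show that an algorithm of time $t(n)$ for the decision version yields one of time $\tilde O(n\,t(\sqrt n))$ for the convolution. Here $\tilde O$ hides factors polylogarithmic in the input length and in the largest number.

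**Theorem 4.** *Suppose that the smallest number of replicas under the Closest policy can be computed in time $\tilde O(N^\gamma)$, with $\gamma\ge1$, for arbitrary integer rates and capacities, without QoS or bandwidth constraints. Then $(\max,+)$-convolution can be computed in time $\tilde O(n^{1+\gamma/2})$.*

*Proof.* Let $a,b,c$ have entries in $[-U,U]$, let $n\ge2$, and put $M=2U+1$. For $0\le i<n$, define
$$A_i=a_i-a_0+iM,\qquad A'_i=b_i-b_0+iM,\qquad A''_i=c_{n-1}-c_{n-1-i}+iM.$$
These sequences start at 0 and are strictly increasing.

Hang three paths of $n-1$ nodes from a root. On the first path, the $i$-th node from the bottom has capacity $A_i-A_{i-1}$ and one client of exactly this rate. Build the other two paths from $A'$ and $A''$ in the same way. Put $\Gamma=(n-1)M+c_{n-1}-a_0-b_0+1$. The root has a client of rate 1, and its capacity is the positive number
$$1+A_{n-1}+A'_{n-1}+A''_{n-1}-\Gamma.$$

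The root must be equipped. A path node other than the lowest can be equipped only if the node just below it is. So the replicas on the paths form bottom segments, of lengths $i,j,l$ say. Such a placement is a solution exactly when $A_i+A'_j+A''_l\ge\Gamma$.

By monotonicity, $n$ replicas suffice exactly when this inequality holds for some $i+j+l=n-1$. For such indices it reads $a_i+b_j>c_{i+j}$. The decision version thus reduces to one instance with $O(n)$ vertices, and the result of [6] applies. ∎

## 5 Conclusion

Under the *Closest* policy with QoS and bandwidth constraints, a smallest set of replicas on a homogeneous tree can be found in time $O(N+K\log L)$, in place of $O(LN\log N)$. The same bound holds with arbitrary latencies and on all regular platforms. It is optimal for algebraic computation trees, and extending it to arbitrary capacities would give an $\tilde O(n^{3/2})$ algorithm for $(\max,+)$-convolution. Theorem 3 does not cover algorithms that exploit the binary representation of integer rates, and we leave open whether those can reach linear time.
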